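# Sharp Gathering Times and a Truncation Threshold for a Time-Optimal Bi-level Sweeping Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** A leader translates a convex body $K\subset\mathbb R^n$ at speed at most $V$ in order to gather a population that initially fills $K$. Each member minimizes its control effort subject to a sweeping process whose normal cone is truncated at level $M$, as in Khalil and Lobo Pereira (2020). We prove three results. a) For every convex body, diameter $\varepsilon$ can be reached in time $O(\log\log(1/\varepsilon))$. A smooth bounded drift is allowed if $V$ and $M$ are large enough. b) This order is optimal in every dimension $n\ge3$: without drift and with $V\le M$, it is the exact order for every non-spherical ellipsoid in $\mathbb R^3$, and for cylinders over it. c) If $n\ge 2$ and the members choose their own velocity in a ball of radius $M_0$, then the leader can force all feasible trajectories to one point, in every convex body, if and only if $V>M+M_0$. The time needed has a bound independent of the dimension.

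*Keywords:* Optimal control theory, Sweeping process, Bi-level optimization, Minimum time, Crowd motion.

## 1. INTRODUCTION

The purpose of this article is to determine how fast a whole crowd can be gathered by moving the set that confines it. Khalil and Lobo Pereira (2019, 2020) proposed a bi-level sweeping problem for the minimum time evacuation of a structured crowd, in which a group is represented by one point of a moving ball. We keep their low level dynamics and cost, but place a member of the group at every point of the moving set. One motion must then serve a continuum of low level problems. To use a narrow exit, the leader has to contract the group as well as transport it.

Let $K\subset\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior. Given $V,M>0$ and $\varepsilon\ge0$, the high level problem is

$$\begin{aligned}
(P_H)\quad&\text{Minimize } T\\
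\text{subject to }\ &y(0)=0,\quad |\dot y(t)|\le V\ \text{ a.e. in }[0,T],\\
&(P_L(x_0))\text{ has a solution for every }x_0\in K,\\
&\operatorname{diam}X(T,y)\le\varepsilon .
\end{aligned}$$

Here $X(T,y)$ is the set of final points $x(T)$ of all solutions, for all $x_0\in K$, of the low level problems

$$\begin{aligned}
(P_L(x_0))\quad&\text{Minimize }\int_0^T|u(t)|^2dt\\
\text{subject to }\ &\dot x\in f(x,u)-N^M_{K+y(t)}(x),\quad u(t)\in U\ \text{ a.e.},\\
&x(0)=x_0,\quad x(t)\in K+y(t)\quad\forall t\in[0,T].
\end{aligned}$$

The set $N^M$ consists of the normal vectors of length at most $M$. The members do not interact, and no outer room restricts $y$. We denote the infimum in $(P_H)$ by $T(\varepsilon)$.

Pushing in one suitable direction gives $T(\varepsilon)=O(\log(1/\varepsilon))$. We show that the true worst-case order, for $n\ge3$, is $\log\log(1/\varepsilon)$. We also show that truncating the cone can help the leader. If the wall is weak enough, members must anticipate its motion to remain feasible, and this lets the leader dictate their final position.

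Section 2 contains the assumptions, the related work and the main theorems. Section 3 gives the proofs, and section 4 concludes.

**Notation.** $B$ is the closed unit ball, and $N_K$ is the normal cone of convex analysis. The product $a\cdot b=\sum a_ib_i$ is bilinear, also on $\mathbb C^3$. "Area" means two-dimensional Hausdorff outer measure. The positive constants $c,C$ depend only on the data and may change from line to line.

## 2. MAIN THEOREMS

Assumptions H1–H3 hold throughout. H4 and H5 are used only where stated.

- **H1** $f$ is continuous, $|f|\le M_1$ on $\mathbb R^n\times U$, and $f(\cdot,u)$ is $L$-Lipschitz for all $u\in U$.
- **H2** $f(x,\cdot)$ is affine.
- **H3** $U$ is compact and convex, and $0\in U$.
- **H4** There is $M_0>0$ with $M_0B\subset f(x,U)$ for all $x$.
- **H5** The drift $f_0:=f(\cdot,0)$ has a Lipschitz derivative.

The map $N_K^M$ has closed graph and convex values. Hence uniform limits of feasible arcs are feasible, and the direct method solves $(P_L(x_0))$ whenever it is feasible. By the *model case* we mean $f(x,u)=u$ and $U=M_0B$, so that $M_1=M_0$ and $L=0$.

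Work on bi-level sweeping problems has concentrated on existence and necessary conditions for finitely many points, see also Cao et al. (2022). The closest results on contraction concern prescribed motions. Krejčí (1996) proved asymptotic stability of the set of periodic solutions. Gudoshnikov et al. (2022), adapting a Lyapunov argument of Adly et al. (2006), proved finite-time convergence to a vertex or a face of a polyhedron. Colombo et al. (2022) compare finite-time with merely asymptotic convergence. Bressan et al. (2019) study controllability of sets by approximating sweeping processes, and Fekete et al. (2026) study gathering by a common input on grids. These works do not give the optimal contraction rate for a curved body of fixed shape.

**Theorem 2.1.** (Upper bound). Let H5 hold, and let $K$ be any convex body. There is $V_0$, depending on $K$ and $f$, with the following property. If $V,M\ge V_0$, there is one motion $y$ on $[0,\infty)$ for which $u=0$ solves every low level problem and
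$$\operatorname{diam}X(T,y)\le C\exp(-e^{cT})\qquad\forall T\ge0 .$$
In particular, $T(\varepsilon)\le C\log\log(1/\varepsilon)$ for small $\varepsilon>0$. If $f_0=0$, this holds for all $V,M>0$.

**Theorem 2.2.** (Lower bound). Let $f_0=0$ and $V\le M$. Let $K$ be an ellipsoid in $\mathbb R^3$ other than a ball, or the product of such an ellipsoid with a convex body in $\mathbb R^{n-3}$. Then every motion with $|\dot y|\le V$ satisfies
$$\operatorname{diam}X(T,y)\ge\exp(-Ce^{CT}).$$
Consequently, for small $\varepsilon>0$,
$$c\log\log(1/\varepsilon)\le T(\varepsilon)\le C\log\log(1/\varepsilon).$$

The third result uses a notion that does not depend on the low level cost.

**Definition 2.3.** (Forcing). A pair $(T,y)$ with $y(0)=0$ and $|\dot y|\le V$ is *forcing* if $(P_L(x_0))$ is feasible for every $x_0\in K$, and all feasible arcs of all these problems end at the same point.

A forcing pair is feasible for $(P_H)$ with $\varepsilon=0$.

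**Theorem 2.4.** (Truncation threshold).

1. Let H4 hold, and let $K$ be a convex body of circumradius $R$. If $\sigma:=V-M-M_1-16LR>0$, there is a forcing pair with
$$T\le\frac{2R}{M_0}+\frac{28R}{\sigma}.$$
2. In the model case, let $n\ge2$ and let $K$ be an ellipsoid, possibly a ball. If $V\le M+M_0$, there is no forcing pair.

Thus, in the model case with $n\ge2$, every convex body admits a forcing pair if and only if $V>M+M_0$.

For example, take the model case and a non-spherical ellipsoid in $\mathbb R^3$. Then $T(\varepsilon)$ is unbounded if $M\ge V$, and bounded if $M<V-M_0$. For $V-M_0\le M<V$, the upper bound holds and forcing is impossible, but we do not determine whether $T(\varepsilon)$ is bounded.

## 3. PROOFS OF THE MAIN THEOREMS

There are three arguments.

For the upper bound, we show that a short push against any convex wall can be made to act on a small crowd as an orthogonal projection, with an error of higher order. After $n$ pushes only the error remains (subsections 3.2 and 3.3).

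For the lower bound, we follow a surface occupied by the crowd. Its area can collapse quickly only where the wall meets it almost orthogonally. An algebraic obstruction shows that this happens on a small set (subsections 3.4 to 3.6).

For the threshold, the leader keeps one member just feasible, and this drives all the others towards a fixed point of the wall (subsection 3.7).

### 3.1 The Sweeping Process in the Moving Frame

We write $z=x-y$ and use standard facts on
$$\dot z\in w-N_K(z),\tag{1}$$
see Moreau (1977) and Brezis (1973). If $w$ is bounded, measurable in $t$ and Lipschitz in $z$, there is a unique solution from each point of $K$. Two solutions, with inputs $w$ and $w'$, satisfy $\frac d{dt}|z-z'|\le|w-w'|$.

The reaction $\xi=w-\dot z$ is a.e. orthogonal to $\dot z$, because $s\mapsto\xi(t)\cdot z(s)$ is maximal at $s=t$. Hence
$$|\xi|^2=\xi\cdot w,\qquad|\xi|\le|w|,\qquad|\dot z|\le|w|.\tag{2}$$
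The process is rate independent.

If the solution with $u=0$ has $|\xi|\le M$, it is the unique solution of $(P_L(x_0))$. By (2), this is always so when $f_0=0$ and $V\le M$.

### 3.2 Pressing Against an Arbitrary Convex Wall

Choose the origin so that $r_0B\subset K\subset R_0B$, and let $\beta=1/(40n^2)$.

**Proposition 1.** Let $\delta>0$ be small, depending only on $K$, and let $\nu$ be a unit vector. There are a point $z_1$, an orthogonal projection $P$ with $|P\nu|\le\delta^\beta$, and an input $|w(t)|\le1$ of duration at most $C\delta^\beta$, such that the endpoint map $\Psi$ of (1) satisfies
$$z_1+\delta B\subset K,\qquad\Psi(z_1)+\delta B\subset K,$$
$$|\Psi(z_1+v)-\Psi(z_1)-Pv|\le C\delta^{1+\beta}\qquad\text{for }|v|\le\delta .$$

*Proof.* Let $\pi$ be the metric projection onto $K$. Put $\gamma=\delta^{1/(5n)}$ and $\ell=\gamma^{4n}$.

*Step 1: $\pi$ is close to an orthogonal projection at some scale.* Let $k$ maximize $\nu\cdot z$ on $K$. Put $h(z)=\nu\cdot(k-z)$ and $K_\ell=\{z\in K:h(z)\le\ell\}$. John's theorem gives a point $o$ and a centered ellipsoid $\mathcal E$ with $o+\mathcal E\subset K_\ell\subset o+n\mathcal E$.

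For one of the $n+1$ values $r=\gamma^{2n},\gamma^{2n+2},\dots,\gamma^{4n}$, no semi-axis of $\mathcal E$ has length in $(\gamma r,r/\gamma)$. Let $P$ project onto the span of the semi-axes of length at least $r/\gamma$. Then $o+Pv\in K_\ell$ for $|v|\le r/\gamma$. Since $\ell\le r$, this gives $|P\nu|\le\gamma\le\delta^\beta$.

For $z\in K$, put $\lambda=\max\{1,h(z)/\ell\}$. Then $k+(z-k)/\lambda\in K_\ell$, and therefore
$$|(I-P)(z-o)|\le3n\gamma r\lambda,\qquad h(z)\ge(\lambda-1)\ell .$$
Let $\tau=3n\gamma r^2/\ell\le3n\gamma$. For $|v|\le r$, set $z=\pi(o+\tau\nu+v)$ and $z_0=o+Pv$. The variational inequality for $\pi$, tested at $z_0$, gives
$$\begin{aligned}|z-z_0|^2&\le(I-P)v\cdot(z-z_0)+\tau\,(h(z_0)-h(z))\\&\le\tau\ell\lambda+\tau\ell(2-\lambda)=6n\gamma r^2 .\end{aligned}\tag{3}$$

*Step 2: passage to the scale of the crowd.* Consider a cube inscribed in $o+\tau\nu+rB$. By (3) and the divergence theorem, the mean of $\nabla\pi-P$ on this cube is $O(\gamma^{1/2})$.

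The map $\pi$ is the nonexpansive gradient of a convex function. So $\nabla\pi$ is a.e. symmetric with $0\le\nabla\pi\le I$, and in the Frobenius norm
$$\|\nabla\pi-P\|^2\le\operatorname{tr}\big((I-2P)(\nabla\pi-P)\big).$$
The left side is bounded, so the mean of $\|\nabla\pi-P\|^{2n}$ is also $O(\gamma^{1/2})$.

Let $\rho=\delta^{1-\beta}$, which is much smaller than $r\ge\delta^{4/5}$. Divide the cube into equal cubes of side between $2\rho$ and $4\rho$. One of them, with center $x_1$, satisfies the same bound on the mean. Morrey's inequality gives
$$|\pi(x_1+v)-\pi(x_1)-Pv|\le\kappa:=C\gamma^{1/(4n)}\rho=C\delta^{1+\beta}\quad\text{for }|v|\le\rho .\tag{4}$$

*Step 3: from the projection to the flow.* Let $\bar z=\pi(x_1)$ and $\bar w=x_1-\bar z$, so that $|\bar w|\le\tau+r\le C\gamma$. Let $S$ be the time-one map of (1) with $w=\bar w$. An input of unit speed realizes $S$ in time $|\bar w|$.

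In this step only, move the origin to $\bar z$. Then $S$ is the time-one map of the gradient flow of the convex function $\varphi$, equal to $-\bar w\cdot z$ on $K$ and to $+\infty$ elsewhere. The origin minimizes $\varphi$. Inequality (4) says that the resolvent $J=(I+\partial\varphi)^{-1}$ satisfies $|Jv-Pv|\le\kappa$ for $|v|\le\rho$.

We use two facts from (Brezis, 1973, Theorems 3.1 and 3.2): $|Sz-z|\le|g|$ for every $g\in\partial\varphi(z)$, and $\partial\varphi(Sz)$ contains a vector of length at most $|z|$.

Let $z\in K$ with $|z|\le C\delta$. By the second fact, $Sz=Jv$ for some $|v|\le2|z|\le\rho$. Hence $|(I-P)Sz|\le\kappa$.

Next, let $e$ be a unit vector in the range of $P$, and let $v=-\rho e$. The vector $v-Jv\in\partial\varphi(Jv)$ has length at most $\kappa$, so $|SJv-v|\le2\kappa$ by the first fact. Since $S$ is nonexpansive,
$$\rho+e\cdot Sz\le|Sz-v|\le|z-v|+3\kappa\le\rho+e\cdot z+\frac{|z|^2}{2\rho}+3\kappa .$$
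As $e$ is arbitrary, we conclude that $|Sz-Pz|\le C\delta^{1+\beta}$.

*Step 4: approach and retreat.* Return to the original coordinates and take $z_1=(1-\delta/r_0)\bar z$. Then $z_1+\delta B\subset K$. This ball and its image under $S$ lie within $C\delta\le r_0/2$ of $\bar z$.

For $z$ in the image and $\lambda\in[0,1]$, the identity $z-\lambda\bar z=(1-\lambda)z+\lambda(z-\bar z)$ shows that $z-\lambda\bar z+(\lambda r_0/2)B\subset K$. We may therefore follow $S$ by the rigid translation by $-(2\delta/r_0)\bar z$. The composition is the required $\Psi$. ∎

### 3.3 Proof of Theorem 2.1

All members use $u=0$. Mark one of them, with relative position $z^*$. Given an input $|w(t)|\le1$, let $z^*$ solve (1), and define $y$ by $\dot y=f_0(y+z^*)-w$. Every member then obeys
$$\dot z\in w+f_0(y+z)-f_0(y+z^*)-N_K(z).\tag{5}$$
The leader's speed and all reactions are at most $1+2M_1$. In time $t$, the offsets $z-z^*$ grow by a factor of at most $e^{Lt}$.

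*One round.* Let $\Theta=n(2R_0+1)$. Suppose that $z^*+\delta B\subset K$ and that all offsets are at most $\delta e^{-L\Theta}/2$. We perform $n$ steps of total duration at most $\Theta$, so the offsets stay at most $\delta/2$. We claim that after $j$ steps they lie within $C\delta^{1+\beta}$ of a subspace $W_j$ of dimension at most $n-j$. We start with $W_0=\mathbb R^n$.

Let $G$ be the derivative of the time-$2R_0$ flow of $f_0$ at the current position $y+z^*$. Choose a unit vector $\nu\in GW_j$, or any unit vector if $W_j=\{0\}$, and apply Proposition 1.

First move $z^*$ along a segment to $z_1$ in time $2R_0$. By convexity, no member touches the wall, so all members follow $\dot x=f_0(x)$. By H5, an offset $v$ becomes $Gv+O(\delta^2)$.

Then apply the input of Proposition 1. The drift term in (5) is $O(\delta)$ and acts for time $O(\delta^\beta)$. Hence the offset becomes $PGv+O(\delta^{1+\beta})$. Since $|P\nu|\le\delta^\beta$, the claim holds with $W_{j+1}=P(GW_j\cap\nu^\perp)$. The inclusion $z^*+\delta B\subset K$ holds again.

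After $n$ steps, the offsets are $O(\delta^{1+\beta})$. So there is $\delta_0\in(0,1)$ such that, if $\delta\le\delta_0$, the next round can start with $\delta^{1+\beta/2}$ in place of $\delta$. After $j$ rounds the diameter is at most $\delta_0^{(1+\beta/2)^j}$, which is the stated rate.

*Reaching the first round.* Let $k\in K$ be farthest from the origin, and let $\nu=k/|k|$. Then $|z-k|^2\le2R_0\,\nu\cdot(k-z)$ on $K$. Solutions of (1) with $w=\nu$ therefore satisfy
$$\tfrac d{dt}|z-k|^2\le-|z-k|^2/R_0 .$$
Apply this input for a long time, and then apply $w=-\nu$ for time $|k|$. This brings all of $K$ within $\delta_0e^{-L\Theta}/8$ of the origin.

Run the same motion fast enough that the drift changes the final positions by at most this amount. This fixes $V_0$. Taking $\delta_0\le r_0/2$, the first round can begin.

If $f_0=0$, rate independence lets us slow the whole motion down to speed $\min\{V,M\}$. ∎

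### 3.4 Local Behavior and Rigidity for Ellipsoids

Let $K=\{z:z\cdot Az\le1\}$, with $A$ symmetric and positive definite. A *passive arc* is a solution of $\dot x\in-N_{K+y}(x)$, where $|\dot y|\le V$. Thus $\dot x=-\mu A(x-y)$ with $0\le\mu\le C$, and $\mu=0$ away from the wall. Let $\Pi_\nu$ be the orthogonal projection onto $\nu^\perp$.

**Proposition 2.** There is $\tau_0>0$ such that the following holds for passive arcs $x,x'$ on an interval $[s,t]$ of length at most $\tau_0$.

1. $x(t)$ belongs to $I=\bigcap_{r\in[s,t]}(K+y(r))$. If $x$ touches the wall during $[s,t]$, then $x(t)\in\partial I$.
2. Suppose that $x$ touches the wall at a time $r\in[s,t]$, with normal $\nu=A(x(r)-y(r))$. Then $e=x-x'$ satisfies
$$|\Pi_\nu(e(t)-e(s))|\le C(t-s)\,|e(s)|.$$

*Proof.* Fix $r\in[s,t]$. The function $(x-y(r))\cdot A(x-y(r))$ is at most $1$ at time $r$. Its derivative is $-2\mu\,A(x-y(r))\cdot A(x-y)$, which is nonpositive if $\tau_0$ is small. Hence $x(t)\in I$. After its last contact the arc is at rest, which completes part 1.

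For part 2, the vector $\nu(\cdot)=A(x-y)$ is Lipschitz and bounded away from zero on $[s,t]$. Moreover, $\dot e=-(\mu-\mu')\nu(\cdot)-\mu'Ae$. Therefore $|\frac d{dt}(\Pi_{\nu(\cdot)}e)|\le C|e|\le C|e(s)|$. Integrate, and use $\|\Pi_{\nu(\cdot)}-\Pi_\nu\|\le C(t-s)$. ∎

From here to the end of subsection 3.6, $n=3$ and $A$ is not a multiple of the identity.

In the coordinates $A^{1/2}x$, the translates of $\partial K$ are unit spheres. Two of them, with centers $p$ and $q=p+d$, meet at $p+a$ when $|a|=1$ and $2a\cdot d=d\cdot d$. The original normals are orthogonal there exactly when $a\cdot A(a-d)=0$. The next proposition excludes large grids of such meetings.

**Proposition 3.** Let $N=8^6+1$. There are no points $p_i,q_j\in\mathbb R^3$ and unit vectors $e_i,a_{ij}$, $1\le i,j\le N$, with all of the following properties: the $e_i$ are pairwise non-parallel; $a_{ij}\ne a_{ij'}$ for $j\ne j'$; and $a=a_{ij}$, $d=q_j-p_i$ satisfy
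$$a\cdot e_i=0,\qquad2a\cdot d=d\cdot d,\qquad a\cdot Aa=a\cdot Ad .\tag{6}$$

*Proof.* The degree of a complex algebraic set will mean the sum of the degrees of its irreducible components. We use the following facts (Heintz, 1983). Degree is submultiplicative under intersection, and does not increase on taking the closure of a linear image. A set of degree $m$ is defined by polynomials of degree at most $m$. Any family of such polynomials on $\mathbb C^k$ defines a set of degree at most $m^k$.

Suppose that the configuration exists. Let $C_i\subset\mathbb C^3$ be the irreducible conic $\{a\cdot a=1,\ a\cdot e_i=0\}$. Let $Y_i$ be the set of $(a,q)\in C_i\times\mathbb C^3$ satisfying (6) with $d=q-p_i$. Its degree is at most $8$. Its fibers over $a$ have dimension at most one, since $b=a-d$ satisfies $b\cdot b=1$ and $Aa\cdot b=0$.

Let $S_i$ be the closure of the projection of $Y_i$ to the variable $q$, and let $W=\bigcap_iS_i$. Then $W$ contains every $q_j$, and has dimension at most $2$ and degree at most $8^3$.

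*Claim.* There is an algebraic set $\Gamma$, of dimension at most $1$ and degree at most $8^3$, such that for every $i$ the set
$$C_i'=\{a:(a,q)\in Y_i\text{ for some }q\in\Gamma\}$$
is infinite.

If $\dim W\le1$, take $\Gamma=W$. The set $Y_i\cap(\mathbb C^3\times W)$ has at most $8^6$ components, while $C_i'$ has at least $N$ points. So $a$ is nonconstant on some component.

Otherwise, let $W_0$ be a two-dimensional component of $W$. For each $i$, it is the closure of the image of a two-dimensional component of $Y_i$. The fibers of that component over infinitely many $a$ are curves in $W_0$. Select countably many of these values of $a$ for each $i$. A generic plane meets all the corresponding curves and does not contain $W_0$. Its intersection with $W_0$ is the required $\Gamma$. This proves the claim.

The set $C_i'$ is constructible, hence cofinite in $C_i$, hence unbounded. Take a sequence $(a,q)\in Y_i$, with $q\in\Gamma$, along which $|a|\to\infty$ and $a/|a|\to\zeta_i$. Then $\zeta_i\cdot\zeta_i=0$ and $\zeta_i\cdot e_i=0$. The real and imaginary parts of $\zeta_i$ span $e_i^\perp$. So the $\zeta_i$ are $N$ distinct points of the projective conic $\zeta\cdot\zeta=0$.

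If $q$ is bounded along a subsequence, then (6) gives $\zeta_i\cdot A\zeta_i=0$. Otherwise, a subsequence of $q$ tends to one of the at most $8^3$ points at infinity $\omega$ of $\Gamma$. By (6), $(d\cdot d)(a\cdot Aa)=2(a\cdot d)(a\cdot Ad)$. Hence $\zeta_i$ is a zero of
$$Q_\omega(\zeta)=(\omega\cdot\omega)\,\zeta\cdot A\zeta-2(\zeta\cdot\omega)(\zeta\cdot A\omega).$$

None of these quadratic forms is a multiple of $\zeta\cdot\zeta$. For $\zeta\cdot A\zeta$, this is our assumption on $A$. If $\omega\cdot\omega=0$, then $Q_\omega$ has rank $1$ or $2$. Otherwise normalize $\omega\cdot\omega=1$, and suppose that
$$A-\omega(A\omega)^{\top}-(A\omega)\omega^{\top}=\lambda I .$$
Then $A-\lambda I$ has rank at most $2$, so $\lambda$ is an eigenvalue of $A$. Evaluating the forms at $\omega$ gives $\omega\cdot A\omega=-\lambda$. Taking traces then gives $\operatorname{tr}A=\lambda$, which is impossible for a positive definite matrix.

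Each form thus has at most four zeros on the conic. Hence $N\le4(8^3+1)$, a contradiction. ∎

### 3.5 Almost Orthogonal Impacts Are Rare

We make Proposition 3 quantitative by the counting argument of Kővári et al. (1954) and the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). The latter concerns continuous semi-algebraic functions $F,G$ on a compact semi-algebraic set. It states that $F^{-1}(0)\subset G^{-1}(0)$ implies $|G|^\theta\le C|F|$ for some $\theta\ge1$.

Together with Proposition 3, it gives an exponent $\theta$ with the following property.

**(Ł)** Suppose that $p_i,q_j\in5B$, and that the unit vectors $e_i,a_{ij}$ satisfy $|e_i\times e_{i'}|\ge s$ and $|a_{ij}-a_{ij'}|\ge s$ for $i\ne i'$, $j\ne j'$. Then one of the equations (6) fails by at least $cs^\theta$.

**Proposition 4.** There are $C,\alpha>0$, depending only on $A$, with the following property. Let $\mathcal P,\mathcal Q\subset\mathbb R^3$ be compact curves of length at most $1$, and let $\eta>0$. Let $E$ be the set of unit vectors $a$ for which there are $p\in\mathcal P$ and $q\in\mathcal Q$ with
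$$a\cdot p=\min_{p'\in\mathcal P}a\cdot p',\qquad|a+p-q|=1,\qquad|a\cdot A(a+p-q)|\le\eta .\tag{7}$$
Then $\operatorname{area}(E)\le C\eta^\alpha$.

*Proof.* We may assume that $\eta$ is small, that $E\neq\emptyset$ and, after a translation, that $\mathcal P,\mathcal Q\subset5B$. Choose $p(a),q(a)$ measurably on the compact set $E$, and put $d=q-p$. By (7), $|d|$ is bounded away from $0$ and $2$.

*Step 1: choice of a scale.* Parametrize the circle $\{a:|a|=|a-d|=1\}$ by its angle $\phi$, writing $a=d/2+v(\phi)$. On this circle,
$$g_d(\phi):=a\cdot A(a-d)=v\cdot Av-\tfrac14d\cdot Ad$$
is a constant plus a second harmonic. The values $g,g',g''$ at the point $a$ are Lipschitz functions of $(a,d)$.

Fix $\Lambda>40\,\theta\,(2N^2+3)$, and let $\gamma_k=\eta^{1/\Lambda^k}$ for $k=0,1,2$. Split $E$ into
$$E_0=\{|g'|>\gamma_1\},\qquad E_1=\{|g'|\le\gamma_1,\ |g''|>\gamma_2\},$$
and the remainder $E_2$.

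On $E_2$ we have $\max_\phi|g_d|\le C\gamma_2$. Only finitely many $d$ satisfy $g_d\equiv0$. Indeed, the form $A$ must then be scalar on $d^\perp$, which leaves at most two planes, and the constant term then fixes $|d|$. By the Łojasiewicz inequality, $d(a)$ is within $C\gamma_2^c$ of this finite set. So $E_2$ lies within $C\gamma_2^c$ of a bounded number of circles, and $\operatorname{area}(E_2)\le C\gamma_2^c$.

It remains to show that $\operatorname{area}(E_k)\le\gamma_{k+1}$ for $k=0,1$. Write $F=E_k$, $\gamma=\gamma_{k+1}$ and $\delta=\gamma_k=\gamma^\Lambda$. Suppose that $\operatorname{area}(F)>\gamma$. We shall use the following covering property.

**(C)** If $\delta\le s\le c\gamma$, the points of $F$ whose $d$ lies in a given set of diameter $O(s)$ have an $s$-neighborhood of area $O(s^2/\gamma)$ on the sphere.

Indeed, these points lie within $Cs$ of the part of one fixed circle where $|g^{(k)}|\le Cs$ and $|g^{(k+1)}|\ge\gamma/2$. That part consists of at most four arcs of length $O(s/\gamma)$.

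*Step 2: most rows lie near great circles.* Cover each of $\mathcal P$ and $\mathcal Q$ by $H=\lceil C/\delta\rceil$ cubes of a grid of side $\delta$, some of which may miss the curve. Choose points $p_i\in\mathcal P$ and $q_j\in\mathcal Q$ in the cubes that meet the curves.

Let $F_{ij}$ be the set of $a\in F$ with $p(a)$ in cube $i$ and $q(a)$ in cube $j$. Call $F_i=\bigcup_jF_{ij}$ a row. By (C),
$$\operatorname{area}(F_{ij})\le C\delta^2/\gamma,\qquad\operatorname{area}(F_i)\le C\delta/\gamma .$$

Let $\kappa=\delta^{1/20}$. Call a row *spread* if it contains three vectors whose determinant has modulus at least $\kappa$. Suppose that two rows $i,i'$ have such triples $(a_l)$ and $(a_l')$ within $c\kappa$ of each other. By the first condition in (7), $v=p_{i'}-p_i$ satisfies $a_l\cdot v\ge-C\delta$ and $a_l'\cdot v\le C\delta$. Thus $|a_l\cdot v|\le C\delta+c\kappa|v|$ for $l=1,2,3$. For small $c$, this gives $|v|\le C\delta/\kappa$.

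The triples fall into $O(\kappa^{-6})$ classes of diameter $c\kappa$, and each class accounts for $O(\kappa^{-3})$ rows. The spread rows therefore have total area at most $C\kappa^{-9}\delta/\gamma\le\gamma/4$.

Every other row admits a unit vector $e_i$ with
$$|a\cdot e_i|\le\sqrt\kappa\qquad\forall a\in F_i .\tag{8}$$
To see this, normalize a cross product of length at least $\sqrt\kappa$ of two vectors of the row, if there is one. Otherwise take $e_i$ orthogonal to any one vector of the row.

*Step 3: a random grid.* Call $(i,j)$ *heavy* if row $i$ is not spread and $\operatorname{area}(F_{ij})\ge\gamma/(4H^2)$. Heavy pairs carry area at least $\gamma/2$. So they form a fraction at least $c\gamma^2$ of all pairs.

Draw $N$ rows and $N$ columns independently and uniformly. By two applications of Jensen's inequality, all $N^2$ pairs are heavy with probability at least $(c\gamma^2)^{N^2}$. For each heavy pair drawn, draw $a_{ij}$ uniformly from $F_{ij}$. For any fixed measurable subset $G$ of the sphere,
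$$\Pr\big((i,j)\text{ is heavy and }a_{ij}\in G\big)\le4\operatorname{area}(G)/\gamma .\tag{9}$$

Let $s=\gamma^{2N^2+3}\ge\sqrt\kappa$. On the event that all pairs are heavy, the separation required in (Ł) can fail in two ways.

- If $|e_i\times e_{i'}|<s$, then $|a_{ij}\cdot e_{i'}|\le Cs$ by (8). Conditioning on the draw $i'$ and using (9), this has probability $O(s/\gamma)$.
- If $|a_{ij}-a_{ij'}|<s$, then $a_{ij}$ lies within $s$ of $\bigcup_lF_{lj'}$. Cover $\mathcal P$ by $O(1/s)$ sets of diameter $s$. By (C), this neighborhood has area $O(s/\gamma)$. Conditioning on the draw $j'$, this has probability $O(s/\gamma^2)$.

The total probability of failure is $O(\gamma^{2N^2+1})$, which is less than $(c\gamma^2)^{N^2}$ for small $\eta$. So there is a heavy grid with the separation required in (Ł). By (7) and (8), it satisfies (6) up to $C\sqrt\kappa=C\gamma^{\Lambda/40}$. For small $\eta$ this is less than $cs^\theta$, contradicting (Ł). ∎

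### 3.6 Proof of Theorem 2.2

By subsection 3.1, the optimal arcs are passive. The process in a product splits into its factors, so we may take $n=3$.

Extend $y$ by constants outside $[0,T]$, and let $X_t$ be the crowd at time $t$. Fix a small $\tau\le\tau_0$, depending only on $A$ and $V$. Put
$$J_k=[k\tau,(k+1)\tau],\qquad I_k=\bigcap_{t\in J_k}(K+y(t)),$$
$$m_k=\max_{-1\le l<k}\operatorname{area}(X_{k\tau}\cap\partial I_l).$$
Then $m_k\le m_0=\operatorname{area}(\partial K)$. We shall prove that
$$m_{k+1}\ge c\,m_k^C .\tag{10}$$
Iteration gives $m_k\ge\exp(-C^{k+1})$. The part of a convex surface inside a ball of radius $r$ has area at most $4\pi r^2$. Hence $m_k\le4\pi(\operatorname{diam}X_{k\tau})^2$, and the theorem follows with $k=\lceil T/\tau\rceil$.

Let $Y=X_{k\tau}\cap\partial I_l$ have area $m=m_k$. Points of $I_k$ do not move during $J_k$. So (10) holds if $\operatorname{area}(Y\cap I_k)\ge m/2$, and we assume instead that $\operatorname{area}(Y\setminus I_k)\ge m/2$.

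For $x\in Y\setminus I_k$, choose $s\in J_l$ with $x\in\partial K+y(s)$. Let $r\in J_k$ be the first contact time of the arc starting from $x$ at time $k\tau$. This arc is at rest until $r$. Put
$$\nu_1=A(x-y(s)),\qquad\nu_2=A(x-y(r)).$$

*Removing the almost orthogonal impacts.* Set
$$a=A^{1/2}(x-y(s)),\qquad p=A^{1/2}y(s),\qquad q=A^{1/2}y(r),$$
and let $\mathcal P=A^{1/2}y(J_l)$, $\mathcal Q=A^{1/2}y(J_k)$. Since $x\in I_l$, we have $|a+p-p'|\le1$ for all $p'\in\mathcal P$. This implies the first condition in (7). The second is the contact at time $r$, and the third reads $|\nu_1\cdot\nu_2|\le\eta$.

For two such points $x,x'\in I_l$, put $v=A^{1/2}(x-x')$. Then $|a-v|\le1$ and $|a'+v|\le1$, so $(a-a')\cdot v\ge|v|^2$. Thus $x$ is a Lipschitz function of $a$. By Proposition 4, the points with $|\nu_1\cdot\nu_2|\le\eta$ have area at most $m/4$ when $\eta=cm^{1/\alpha}$.

Sort the remaining points by placing $(x,s,r)\in\mathbb R^5$ in cubes of side $\kappa=c'\eta$, with $c'$ small. One class $Y'$ has area at least $cm\eta^5$.

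*Distances within $Y'$.* Let $x,x'\in Y'$ with $r\le r'$, and let $e(t)$ be the difference of their arcs. Then $e(r)=x-x'$. Since $x,x'\in I_l$, we have $\nu_1\cdot e(r)\ge0\ge\nu_1'\cdot e(r)$. As $|\nu_1-\nu_1'|\le C\kappa$, it follows that $|\nu_1\cdot e(r)|\le C\kappa|e(r)|$.

Decompose $e(r)$ along $\nu_2$ and $\nu_2^\perp$. Since $|\nu_1\cdot\nu_2|>\eta$, we get $|\Pi_{\nu_2}e(r)|\ge c\eta|e(r)|$, with $c$ independent of the small constant $c'$. Proposition 2 on $[r,r']$, an interval of length at most $\kappa$, now gives
$$|e(r')|\ge\tfrac c2\,\eta\,|x-x'| .$$

Let $\nu_3$ be the normal at the last contact of the first arc in $[r,r']$. From that time until $r'$ both arcs are at rest inside the moving set. Hence $\nu_3\cdot e(r')\ge0\ge\nu_2'\cdot e(r')$. Since $|\nu_3-\nu_2'|\le C\kappa$, we obtain $|\Pi_{\nu_2'}e(r')|\ge\frac34|e(r')|$. For small $\tau$, Proposition 2 on $[r',(k+1)\tau]$, with the two arcs exchanged, gives
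$$|e((k+1)\tau)|\ge\tfrac12|e(r')| .$$

The flow over $J_k$ therefore multiplies distances in $Y'$ by at least $c\eta$. By Proposition 2, it maps $Y'$ into $\partial I_k$. Hence $m_{k+1}\ge cm\eta^7$, which is (10). The two-sided bound on $T(\varepsilon)$ follows with Theorem 2.1. ∎

### 3.7 Proof of Theorem 2.4

Let $Z(t)$ be the set of points $x(t)-y(t)$, over all arcs that start in $K$ and are feasible on $[0,t]$.

**Part 1.** Let $k\in K$ lie on the circumscribed sphere, and let $\nu$ be the outer unit normal of that sphere at $k$. The depth $h(z)=\nu\cdot(k-z)$ satisfies
$$|z-k|^2\le2R\,h(z),\qquad h(z)\le2R\qquad\forall z\in K.\tag{11}$$
Put $s=V-M-M_1$, $\rho_j=2R\,2^{-j/2}$ and $\delta_j=\rho_j^2/(2R)$.

We build $y$ in stages $j=0,1,\dots$. Stage $j$ starts with $Z\ne\emptyset$ and $h\le\delta_j$ on $Z$. It consists of runs, and a new run is started as long as $Z$ has a point of depth greater than $\delta_j/2=\delta_{j+1}$.

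*A run.* From such a point, let $z^*$ solve (1) with
$$w=M\nu+s\,(k-z^*)/\rho_j .$$
Since $k$ is a stationary solution, monotonicity and (11) give $|k-z^*|\le\rho_j$. Thus $|w|\le M+s$.

The reaction satisfies $\xi\cdot(k-z^*)\le0$. By (2), $|\xi|^2\le M\,\xi\cdot\nu$, so $|\xi|\le M$. It follows that $\frac d{dt}h(z^*)\le-s\,h(z^*)/\rho_j$. We end the run when $h(z^*)=\delta_j/4$. It lasts at least $\delta_j/(4V)$.

Let $F(x)$ be the set of minimizers of $v\mapsto\nu\cdot v$ on $f(x,U)$, and let $g(x)$ be the minimum. The map $F$ is bounded and upper semicontinuous, with nonempty compact convex values. The function $g$ is $L$-Lipschitz. During the run, let $y$ solve
$$\dot y\in F(y+z^*)-w .$$
Then $|\dot y|\le V$. By Filippov's selection lemma, $y+z^*$ continues a feasible arc. So $Z$ stays nonempty.

*Effect on all members.* During a run, every feasible arc $x=y+z$ satisfies
$$-\frac d{dt}h(z)\ge g(y+z)-M-g(y+z^*)+\nu\cdot w\ge\frac{s\rho_j}{8R}-L|z-z^*| .$$
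If $h(z)\le\delta_j$, then $|z-z^*|\le2\rho_j$ by (11), and the right side is at least $\sigma\rho_j/(8R)$. It is still positive when $h(z)$ is slightly larger than $\delta_j$. So $h\le\delta_j$ persists, and every feasible arc loses depth at rate at least $\sigma\rho_j/(8R)$.

A feasible arc exists up to the current time, and its depth is nonnegative. Hence the runs of stage $j$ have total duration at most $8R\delta_j/(\sigma\rho_j)=4\rho_j/\sigma$. The stage ends after finitely many runs, with $h\le\delta_{j+1}$ on $Z$.

*Conclusion.* All the stages together take a time $T'\le\sum_j4\rho_j/\sigma\le28R/\sigma$. Feasible arcs exist on $[0,t]$ for every $t<T'$. By compactness, one exists on $[0,T']$. By (11), every such arc ends at $y(T')+k$.

Finally, precede this motion by a rest of duration $2R/M_0$. By H4, every member can use the rest to walk inside $K$ to the initial point of that arc. The resulting pair is forcing.

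**Part 2.** Let $V\le M+M_0$. From any point of $Z(t)$, a member may use $u=M_0\dot y/(M+M_0)$. Then $z$ solves (1) with $w=-M\dot y/(M+M_0)$, and the reaction is at most $M$ by (2). So every feasible arc can be continued. Proposition 2 applies to these continuations, with $My/(M+M_0)$ in place of $y$.

It follows that $\operatorname{diam}Z(t)$ is Lipschitz. If a forcing pair existed, there would be a first time $T_1>0$ at which $Z(T_1)$ is a single point $k$. This point lies on $\partial K$, since otherwise a change of control just before $T_1$ would give a second point. Let $\nu=Ak$.

For small $\tau$, the set $Z(T_1-\tau)$ has at least two points and lies within $C\tau$ of $k$. There are two cases.

- If it lies in $\partial K$, it contains two points whose difference $e\neq0$ satisfies $|\Pi_\nu e|\ge|e|/2$.
- If it contains an interior point of $K$, then $Z(t)$ contains a ball at a slightly later time $t<T_1$. This ball contains such a pair too.

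By part 2 of Proposition 2, the continuations of the two points are still distinct at $T_1$. This contradicts $Z(T_1)=\{k\}$. ∎

## 4. CONCLUSION

We studied the bi-level sweeping problem with a truncated normal cone for a population that fills the moving set. Without drift, every convex body gathers the population to diameter $\varepsilon$ in time $O(\log\log(1/\varepsilon))$. The same holds with a smooth drift when $V$ and $M$ are large. In each dimension $n\ge3$, no smaller order is valid for all bodies and parameters. In the model case with $n\ge 2$, the inequality $V>M+M_0$ is the exact condition under which the leader can force a common final point in every convex body.

Two questions remain open here. One is the order of $T(\varepsilon)$ for $M<V\le M+M_0$, where members may have to spend effort but cannot be made infeasible. The other is the effect of interactions between members.
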